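\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\eop{\hfill $\Box$ \medskip}
\def\tr{\operatorname{tr}}
\def\bth{\boldsymbol\theta}
\def\eps{\varepsilon}

\begin{document}

\title{Sample Correlations Give an Omnibus Test of Independence\\ for High Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ observations of a $p$ dimensional random vector. Tests of complete independence built on the sum of squared Pearson correlations are generally regarded as tests for linear dependence. We prove that in high dimension they are sensitive to dependence of every form. For any $n\ge3$ and any random vector with continuous marginals, the matrix of centered mean squared sample correlations dominates a matrix of nonnegative coefficients which vanish only under independence. No moment condition is needed. In particular, two conditionally i.i.d.\ variables satisfy $E(r^2)\ge 1/(n-1)$, with equality if and only if they are independent. We then determine the dimension at which Schott's test and the empirical likelihood test of Qi and Zhou become consistent against nonlinear factor models. They detect all models whose dependence first appears in the moments of order $a$ if and only if $p/n^{2a-3}\to\infty$. They detect all latent class models with exponential tails, with finite variances, or with arbitrary tails if and only if $\log p/\log n\to\infty$, $\log p/\sqrt n\to\infty$, or $\liminf \log p/n>0$, respectively.
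\end{abstract}

\noindent\textbf{Keywords:} Complete independence test; sample correlation; empirical likelihood; nonlinear dependence; high dimension

\section{Introduction}\label{introduction}

In genomics, finance and many other fields, the number of recorded variables can be far larger than the number of observations. A first question about such data is whether the variables are related at all. The classical likelihood ratio test is not available when the dimension exceeds the sample size, and its standard replacements are built from pairwise sample correlations.

Let $X=(X_1,\cdots,X_p)$ be a random vector with continuous marginal distributions, and let $\mathbf x_k=(x_{k1},\cdots,x_{kp})$, $1\le k\le n$, be independent copies of $X$. Denote by $r_{ij}$ the Pearson sample correlation between the $i$-th and $j$-th components, and put $N=p(p-1)/2$. To test
\begin{equation}\label{HH}
H_0:\ X_1,\cdots,X_p \mbox{ are mutually independent},
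\end{equation}
Schott~\cite{Schott} uses the statistic $t_{np}^*=T/\sigma_{np}$, where
\begin{equation}\label{T}
T=\sum_{1\le i<j\le p}\Big(r_{ij}^2-\frac1{n-1}\Big),\qquad \sigma_{np}^2=\frac{p(p-1)(n-2)}{(n-1)^2(n+1)}.
\end{equation}
The test rejects when $t_{np}^*\ge z_\alpha$, the upper $\alpha$ quantile of $N(0,1)$. Chang and Qi~\cite{CQ} instead compare $\sqrt{2N}\,t_{np}^*+N$ with the upper $\alpha$ quantile of $\chi_N^2$.

Qi and Zhou~\cite{QZ} apply a one-sided empirical likelihood method to the numbers $z_{ij}=(n-1)r_{ij}^2-1$. Their statistic is $\ell_n=0$ if $T<0$, and otherwise
\begin{equation}\label{EL}
\ell_n=-2\log\sup\Big\{\prod_{i<j}Nw_{ij}\ \Big|\ w_{ij}\ge0,\ \sum_{i<j}w_{ij}=1,\ \sum_{i<j}w_{ij}z_{ij}=0\Big\},
\end{equation}
with $\sup\emptyset=0$. They also use the rescaled version
\[
\bar\ell_n=\frac{2(n-1)(n+1)}{3(p-1)(p+4)}\,\ell_n\sum_{i<j}r_{ij}^4 .
\]
Both statistics are compared with $z_\alpha^2$. Throughout, $\alpha\in(0,\frac12)$ is fixed.

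The null distributions of these four statistics have been studied in detail. Beyond the normal case, see Chen and Shao~\cite{CS}, Qi and Zhou~\cite{QZ} and Li et al.~\cite{LPXZ}, and for heavy tails the recent papers of Chen, Pan and Wang~\cite{CPW} and Heiny, Hu and Seo~\cite{HHS}. Less is known about the alternatives which the tests can detect. Leung and Shao~\cite{LS} obtain the power of Schott's test for normal data. Qi and Zhou justify their one-sided procedure by the fact that, for a bivariate normal sample,
\begin{equation}\label{onesided}
E(r^2)\ge\frac1{n-1},\quad\mbox{with equality if and only if the two variables are independent.}
\end{equation}
Equality holds under independence for any marginals (Pitman~\cite{Pitman}), but the inequality fails for general pairs.

Since uncorrelated variables need not be independent, the usual view is that these tests miss nonlinear dependence. This has motivated tests based on distance covariance (Yao, Zhang and Shao~\cite{YZS}) and on consistent rank correlations (Leung and Drton~\cite{LD}; Drton, Han and Shi~\cite{DHS}). The closest result in the other direction of which we are aware is due to Li and Yao~\cite{LY}. They show that John's sphericity test detects scale mixtures with uncorrelated components. That effect comes from the correlation of the squared components, and so it is already visible in the fourth moments.

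In this paper we show that, when the dimension is large, sample correlations respond to dependence of every form, including dependence which is invisible in all mixed moments. The cause is the random denominator of $r_{ij}$. It places inside $E(r_{ij}^2)$ a nonnegative term which vanishes only under independence. For one pair, the other terms may cancel it. For many pairs they cannot, because together they form a positive semidefinite matrix.

It follows that \eqref{onesided} holds for all conditionally i.i.d.\ pairs. It also follows that, with as few as three observations, $T/N$ tends to zero as $p\to\infty$ exactly when a randomly chosen $k$-tuple of components is asymptotically independent. In the regime where both $n$ and $p$ diverge, we find necessary and sufficient conditions on $p$ for the four tests, without any modification, to be consistent against entire nonparametric classes of factor models. As usual for tests based on sums, all the alternatives considered are dense: a positive proportion of the pairs are dependent.

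The opposite phenomenon is known in a different problem. Distance covariance between two high dimensional vectors tends to capture only linear dependence (Zhu et al.~\cite{ZZYS}), and kernel two-sample tests reach higher moments only as $n$ grows relative to $p$ (Yan and Zhang~\cite{YZ}). Here it is the growth of $p$ that brings the higher moments into view.

The main results are stated in Section~\ref{main}. Section~\ref{examples} contains examples, one of which comes from the simulation study in \cite{QZ}. All proofs are collected in Section~\ref{proofs}.

\section{Main Results}\label{main}

We first fix the sample size and allow an arbitrary joint distribution. We then let $n$ and $p$ grow together. We always assume $n\ge3$, and for $x\in\mathbb R^n$ we write $Q(x)=\sum_{k}(x_k-\bar x)^2$.

\subsection{An inequality for squared sample correlations}

For a continuous distribution function $F$, define the kernel
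\begin{equation}\label{kernel}
K_F(x,y)=1-\frac{n-1}{n}\,E\frac{(x-y)^2}{Q(x,y,\xi_3,\cdots,\xi_n)},
\end{equation}
where $\xi_3,\cdots,\xi_n$ are i.i.d.\ with distribution $F$. Its centered version is
\[
\widetilde K_F(x,y)=K_F(x,y)-\int K_F(x,\cdot)\,dF-\int K_F(\cdot,y)\,dF+\iint K_F\,dF\,dF .
\]
For a pair $(Y,Z)$ with continuous marginals $F$ and $G$, and an independent copy $(Y',Z')$, set
\[
\mathcal H_n(Y,Z)=E\big(\widetilde K_F(Y,Y')\widetilde K_G(Z,Z')\big).
\]
This has the form of the Hilbert--Schmidt independence criterion of Gretton et al.~\cite{GBSS}. It is always finite, and it is unchanged by nonconstant affine transformations of $Y$ or $Z$.

\begin{prop}\label{prop1}
For every $n\ge3$ we have $\mathcal H_n(Y,Z)\ge0$, with equality if and only if $Y$ and $Z$ are independent.
\end{prop}

\begin{theorem}\label{thm1}
Let $n\ge3$ and let $X$ be any random vector with continuous marginals. Then the $p\times p$ matrix with entries
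\[
E(r_{ij}^2)-\frac1{n-1}-\frac{n^2}{8}\mathcal H_n(X_i,X_j)
\]
is positive semidefinite. In particular,
\begin{equation}\label{mean}
\frac{E(T)}N\ \ge\ \frac{n^2}{8N}\sum_{i<j}\mathcal H_n(X_i,X_j)-\frac1{p-1}.
\end{equation}
\end{theorem}

\begin{cor}\label{cor1}
Assume that $Y$ and $Z$ have a continuous marginal distribution and are conditionally i.i.d.\ given some random element. Then their sample correlation satisfies
\[
E(r^2)\ge\frac1{n-1}+\frac{n^2}8\mathcal H_n(Y,Z).
\]
Hence \eqref{onesided} holds for each single value of $n\ge3$.
\end{cor}

Every bivariate normal pair is of this type after affine transformations, so the corollary contains the fact used in \cite{QZ}.

To state the next result, we measure dependence without reference to our kernel. For $2\le k\le p$, let
\[
\delta_k(X)=\binom pk^{-1}\sum_{|S|=k}\ \sup_{x}\Big|P(X_j\le x_j,\ j\in S)-\prod_{j\in S}P(X_j\le x_j)\Big|.
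\]
Let $\mathcal F$ be a weakly compact set of continuous distributions, for example a finite set. We say that $X$ has \emph{marginal types in $\mathcal F$} if every component has its distribution in $\mathcal F$ after an affine transformation.

\begin{theorem}\label{thm2}
Fix $n\ge3$ and $k\ge2$. For each $p$, let $X^{(p)}$ be a $p$ dimensional random vector with marginal types in $\mathcal F$. Then, as $p\to\infty$,
\[
\frac{n-1}N\sum_{i<j}r_{ij}^2\to1\ \mbox{ in probability}\qquad\mbox{if and only if}\qquad\delta_k(X^{(p)})\to0 .
\]
\end{theorem}

Since three observations suffice, there is a simple omnibus test. Divide the sample into $\lfloor n/3\rfloor$ disjoint triples and compute Schott's statistic $t_{3p}^*$ on each triple. Let $B_{np}$ be the sum of these values divided by $\sqrt{\lfloor n/3\rfloor}$, and let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm3}
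{\rm(i)} There is an absolute constant $C$ such that, under \eqref{HH}, for all $p\ge2$ and all continuous marginals,
\[
\sup_x|P(B_{np}\le x)-\Phi(x)|\le Cn^{-1/2}.
\]
{\rm(ii)} Let $p=p_n\to\infty$ at any rate. If the marginal types are in $\mathcal F$ and $\liminf\delta_k(X^{(p)})>0$ for some fixed $k$, then $B_{np}\to\infty$ in probability.
\end{theorem}

\subsection{Consistency of the tests based on the full sample}

We return to the four tests of Section~\ref{introduction}, and assume $p=p_n\to\infty$ as $n\to\infty$. The alternatives are the general nonlinear factor models
\begin{equation}\label{model}
x_{kj}=g(\theta_k,\zeta_j,\xi_{kj}).
\end{equation}
Here $g$ is any measurable function, and $\{\theta_k\}$, $\{\zeta_j\}$, $\{\xi_{kj}\}$ are independent families of i.i.d.\ random elements. They are the factors of the observations, the loadings of the variables, and the noise. By the Aldous--Hoover theorem~\cite{Aldous}, every dissociated row and column exchangeable array has this form. Given the loadings, the rows are i.i.d. The model does not depend on $n$, and probabilities refer to all three families.

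Let $F_{\theta,\zeta}$ be the distribution of $g(\theta,\zeta,\xi_{11})$, and let $F_\zeta=E(F_{\theta_1,\zeta})$ be the marginal distribution of a variable with loading $\zeta$. We assume that each $F_\zeta$ is continuous. If $F_{\theta_1,\zeta_1}=F_{\zeta_1}$ almost surely, then \eqref{HH} holds given the loadings. Otherwise we call the model \emph{dependent}. If $\theta_1$ takes finitely many values, we call it a \emph{latent class model}. A test is \emph{consistent} against a model if its rejection probability tends to one.

Our first result assumes
\begin{equation}\label{M}
\int x\,dF_\zeta=0,\qquad\int x^2dF_\zeta=1,\qquad\sup_\zeta\int|x|^s\,dF_\zeta<\infty\quad\mbox{for all }s>0.
\end{equation}
The first two conditions are only a normalization. The \emph{order} of the model is the least integer $a\ge1$ for which $\int x^a\,dF_{\theta_1,\zeta_1}\ne\int x^a\,dF_{\zeta_1}$ with positive probability. If $a\ge2$, all population correlations are zero.

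\begin{theorem}\label{thm4}
Fix $a\ge1$. Each of the four tests is consistent against every model of order $a$ satisfying \eqref{M} if and only if
\[
p_n/n^{2a-3}\to\infty .
\]
\end{theorem}

The next theorem gives the exact dimension at which the tests become omnibus.

\begin{theorem}\label{thm5}
The following statements hold for each of the four tests.
\begin{enumerate}
\item[\rm(i)] It is consistent against every dependent model which satisfies \eqref{M} and $\sup_\zeta\int e^{\gamma|x|}dF_\zeta<\infty$ for some $\gamma>0$ if and only if $\log p_n/\log n\to\infty$. The condition remains necessary if only latent class models are considered.
\item[\rm(ii)] It is consistent against every dependent latent class model in which each $F_\zeta$ has a finite variance if and only if $\log p_n/\sqrt n\to\infty$.
\item[\rm(iii)] It is consistent against every dependent latent class model if and only if $\liminf \log p_n/n>0$.
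\end{enumerate}
\end{theorem}

\noindent\textbf{Remark}. With heavy tails the nominal critical values need not give the correct size, but Theorem~\ref{thm5} is not an effect of calibration. Under \eqref{HH} the terms of $T$ are centered and uncorrelated, so $E(T^2)\le N$. The test which rejects when $T\ge\sqrt{N/\alpha}$ therefore has size at most $\alpha$ for all continuous marginals, and the theorem holds for this test too. Indeed, we prove that $T/p\to\infty$ in probability under the stated growth conditions, and that $\limsup P(T<0)>0$ for some model when they fail.

\section{Examples}\label{examples}

In the three examples below, the population correlation matrix is the identity.

\vspace{8pt}
\noindent\textbf{a. Volatility Factors}

Let $x_{kj}=\sigma(\theta_k,\zeta_j)\xi_{kj}$ with standard normal noise, where $\sigma$ is bounded above and away from zero. If the model is dependent, it has order two. By Theorem~\ref{thm4} it is detected when $p/n\to\infty$. This includes models in which the variances of some components rise while those of others fall, so that the average variance does not depend on the factor.

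\vspace{8pt}
\noindent\textbf{b. Mixture of Normal and Exponential Distributions}

With probability $0.9$ let the components of $X$ be i.i.d.\ $N(1,1)$, and with probability $0.1$ let them be i.i.d.\ unit exponential. This is design (d) of Qi and Zhou~\cite{QZ} with $\rho=0$, where it serves as a null distribution. The two classes have equal means and variances but different third moments, so the model is in fact dependent, of order three. By Corollary~\ref{cor1}, $E(T)>0$ for all $n\ge3$ and $p\ge2$. By Theorem~\ref{thm4}, the rejection probabilities reported as sizes in Table~4 of \cite{QZ} tend to one if $p/n^3\to\infty$. We note that the largest size reported there for $\bar\ell_n$, namely $0.0688$, occurs at $n=20$ and $p=100$, where the value for normal data is $0.0524$.

\vspace{8pt}
\noindent\textbf{c. Dependence Invisible to All Moments}

Let $f$ be the standard lognormal density and let $\theta$ be a random sign. Given $\theta$, let the components be i.i.d.\ with density $f(x)(1+\theta\sin(2\pi\log x))$. It is classical that these two densities have the same moments. Thus every mixed moment of $X$ equals its value under independence. Nevertheless $E(r_{ij}^2)>1/(n-1)$ for every $n\ge3$, and the four tests are consistent if $\log p/\sqrt n\to\infty$.

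\vspace{8pt}
In summary, the limitation of these tests against dense nonlinear dependence is a matter of how large $p$ must be, and the use of triples removes the restriction on the rate. The thresholds in Theorems~\ref{thm4} and \ref{thm5} refer to whole classes, and a particular model may be detected earlier. We make no claim about sparse alternatives, and our proofs of Theorem~\ref{thm5}(ii) and (iii) use the finiteness of the set of classes.

\section{Proofs}\label{proofs}

Let $e_1,\cdots,e_n$ be the standard basis of $\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto the vectors with sum zero. For a nonconstant $x\in\mathbb R^n$, put
\[
u(x)=\frac{\Pi x}{\sqrt{Q(x)}},\qquad U(x)=u(x)u(x)'-\frac{\Pi}{n-1}.
\]
Let $U_j$ be the value of $U$ at the $j$-th column of the data matrix. Matrices carry the Frobenius inner product and norm. We have
\begin{equation}\label{basic}
\langle U_i,U_j\rangle=r_{ij}^2-\frac1{n-1},\qquad\|U_j\|\le1,\qquad E(U_j)=0.
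\end{equation}
The last identity holds because $E(uu')$ is invariant under permutations, has trace one and annihilates constant vectors. Thus $T$ is a $U$-statistic in the columns, a standard viewpoint; see, e.g., \cite{CPW}. The device of writing the reciprocal of a sum of squares as a Laplace integral is also standard for self-normalized sums; see Albrecher and Teugels~\cite{AT}. The letter $C$ denotes constants which may change from line to line.

\vspace{10pt}
\noindent{\it Proof of Proposition~\ref{prop1}.}
Let $m$ be the mean of $\xi_3,\cdots,\xi_n$ and let $V=\sum_{k\ge3}(\xi_k-m)^2$. With $v=x-m$ and $w=y-m$, the denominator in \eqref{kernel} is
\[
Q=V+\frac{n-1}n(v^2+w^2)-\frac2n vw .
\]
Write $1/Q=\int_0^\infty e^{-tQ}dt$ and expand $e^{2tvw/n}$ in a power series. This gives
\begin{equation}\label{expansion}
1-\frac{n-1}n\frac{(x-y)^2}Q=\frac{V+\frac{2(n-2)}nvw}{Q}
=\sum_{s=0}^\infty\int_0^\infty c_s(t,V)\,\phi_{s,t,m}(x)\phi_{s,t,m}(y)\,dt,
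\end{equation}
where $\phi_{s,t,m}(x)=(x-m)^se^{-t(1-1/n)(x-m)^2}$, $c_0=Ve^{-tV}$, and
\[
c_s(t,V)=e^{-tV}\Big(V\frac{(2t/n)^s}{s!}+\frac{2(n-2)}n\frac{(2t/n)^{s-1}}{(s-1)!}\Big)>0,\qquad s\ge1.
\]
For $x=y\ne m$, all terms in \eqref{expansion} are nonnegative and their total is one. By the Cauchy--Schwarz inequality the expansion converges absolutely, and the uses of Fubini's theorem below are justified.

Since $m$ has no atoms, taking expectations gives $K_F(x,y)=\int\phi_\omega(x)\phi_\omega(y)\,\nu_F(d\omega)$. Here $\omega=(s,t,m,V)$, and $\nu_F$ has density $c_s(t,V)$ with respect to the product of counting measure, Lebesgue measure and the law of $(m,V)$. Centering the kernel amounts to centering each $\phi_\omega$. Therefore
\[
\mathcal H_n(Y,Z)=\iint\operatorname{Cov}\big(\phi_\omega(Y),\phi_{\omega'}(Z)\big)^2\,\nu_F(d\omega)\,\nu_G(d\omega').
\]
This is nonnegative, and it vanishes under independence.

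Conversely, suppose that it vanishes. Then there are $t,t'>0$ and $m,m'$ such that the covariance is zero for all $s,s'\ge1$. Let $\eta$ be the law of $(Y,Z)$ minus the product of its marginals. All moments of the signed measure $\phi_{1,t,m}(y)\phi_{1,t',m'}(z)\,\eta(dy,dz)$ are zero. Its Fourier transform is entire because of the Gaussian factors, so the measure is zero. Hence $\eta$ is carried by the lines $y=m$ and $z=m'$. As the marginals are continuous, $\eta=0$. \eop

\noindent{\it Proof of Theorem~\ref{thm1}.}
For real $c_1,\cdots,c_p$, the matrix $W=\sum_jc_jU_j$ is a bounded function of the independent rows $\mathbf x_1,\cdots,\mathbf x_n$. Consider the second order terms of its Hoeffding decomposition,
\[
W^{kl}=E(W|\mathbf x_k,\mathbf x_l)-E(W|\mathbf x_k)-E(W|\mathbf x_l)+E(W),\qquad k<l.
\]
These are orthogonal projections of $W$ onto mutually orthogonal subspaces, and by symmetry they have equal mean square norms. With $d=e_1-e_2$ we get
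\[
E\|W\|^2\ge\binom n2E\|W^{12}\|^2\ge\frac14\binom n2E(d'W^{12}d)^2 .
\]
Now $d'U(x)d=(x_1-x_2)^2/Q(x)-2/(n-1)$, so \eqref{kernel} gives
\[
d'W^{12}d=-\frac n{n-1}\sum_jc_j\widetilde K_{F_j}(x_{1j},x_{2j}),
\]
where $F_j$ is the distribution of $X_j$. In view of \eqref{basic},
\[
\sum_{i,j}c_ic_j\Big(E(r_{ij}^2)-\frac1{n-1}\Big)\ge\frac{n^3}{8(n-1)}E\Big(\sum_jc_j\widetilde K_{F_j}(x_{1j},x_{2j})\Big)^2\ge\frac{n^2}8\sum_{i,j}c_ic_j\mathcal H_n(X_i,X_j).
\]
This proves the first assertion. To get \eqref{mean}, take all $c_j=1$ and note that the diagonal entries of the matrix in the theorem are at most one. \eop

\noindent{\it Proof of Corollary~\ref{cor1}.}
Extend $Y,Z$ to an infinite conditionally i.i.d.\ sequence, and let $p\to\infty$ in \eqref{mean}. The statement about equality follows from Proposition~\ref{prop1} and \eqref{basic}. \eop

\noindent{\it Proof of Theorem~\ref{thm2}.}
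For a bivariate law with continuous marginals, consider $\mathcal H_n$, $\Delta=E(r^2)-1/(n-1)$ and $D=\sup_{y,z}|\operatorname{Cov}(I(Y\le y),I(Z\le z))|$. All three are invariant under affine transformations of each variable, so we may work on the weakly compact set of bivariate laws with marginals in $\mathcal F$. On this set $D$ is continuous by P\'olya's theorem. So are $\mathcal H_n$ and $\Delta$, which are expectations of bounded, almost surely continuous functions of finitely many independent copies of the pair.

By Proposition~\ref{prop1}, $D>0$ implies $\mathcal H_n>0$. By \eqref{basic}, $\Delta\ne0$ implies $D>0$. By compactness, for every $\eps>0$ there are $c_\eps,C_\eps>0$ such that $\mathcal H_n\ge c_\eps(D-\eps)$ and $|\Delta|\le\eps+C_\eps D$. Averaging over pairs and using \eqref{mean}, we obtain
\begin{equation}\label{sandwich}
c_\eps(\delta_2-\eps)-\frac1{p-1}\le\frac{E(T)}N\le\eps+C_\eps\delta_2 .
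\end{equation}
Since $2T=\|\sum_jU_j\|^2-\sum_j\|U_j\|^2$, we have $-1/(p-1)\le T/N\le1$. Thus $T/N\to0$ in probability if and only if $E(T)/N\to0$, and by \eqref{sandwich} this holds if and only if $\delta_2\to0$.

Clearly $\delta_2\le\delta_k$. It remains to show that $\delta_2\to0$ implies $\delta_k\to0$. For finite alphabets this is due to Bapst and Coja-Oghlan~\cite{BC}; here is a short proof in our setting. Put $Y_j=F_j(X_j)$. For $s\in[0,1]$ and any random variable $\chi$ with $|\chi|\le1$, a suitable choice of signs gives
\[
\frac1p\sum_j\big|E\big(\chi\,(I(Y_j\le s)-s)\big)\big|\le\frac1pE\Big|\sum_j\pm(I(Y_j\le s)-s)\Big|\le(\delta_2+1/p)^{1/2}.
\]
Fix $s_1,\cdots,s_k$ and replace the indicators by their means one at a time. The average of $|P(Y_{j_1}\le s_1,\cdots,Y_{j_k}\le s_k)-s_1\cdots s_k|$ over all $p^k$ choices of indices is then at most $k(\delta_2+1/p)^{1/2}$. Rounding each $s_l$ up to the grid $\{1/L,2/L,\cdots,1\}$ shows that
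\[
\delta_k\le\frac{p^k}{p(p-1)\cdots(p-k+1)}\Big(kL^k(\delta_2+1/p)^{1/2}+\frac{2k}L\Big).
\]
Let $p\to\infty$ and then $L\to\infty$. \eop

\noindent{\it Proof of Theorem~\ref{thm3}.}
(i) For a sample of size three, the vector $u$ of the $j$-th column lies on a circle. Let $\vartheta_j$ be its angle. Then $r_{ij}^2-\frac12=\frac12\cos2(\vartheta_i-\vartheta_j)$. A cyclic permutation of the observations rotates the circle by $2\pi/3$, so the sines and cosines of $2\vartheta_j$ and $4\vartheta_j$ have mean zero. Under \eqref{HH} it follows that $E(T)=0$ and $E(T^2)=N/8=\sigma_{3p}^2$.

In the expansion of $E(T^4)$, a term vanishes if some column index occurs only once. The other terms involve at most four distinct indices, so $E(T^4)\le Cp^4$. Hence $t_{3p}^*$ has mean zero, variance one and a fourth moment bounded by an absolute constant. The Berry--Esseen theorem gives (i).

(ii) By the last display in the proof of Theorem~\ref{thm2}, $\liminf\delta_2>0$. By \eqref{sandwich}, the values of $T/N$ on the triples are bounded i.i.d.\ variables whose mean is eventually above a positive constant. Since $B_{np}$ is their average multiplied by $\sqrt{8N\lfloor n/3\rfloor}$, Chebyshev's inequality completes the proof. \eop

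From now on we work with model \eqref{model}. Given $\bth=(\theta_1,\cdots,\theta_n)$, the columns are i.i.d. Define
\[
A=E(U_1|\bth),\qquad b_n^2=n^{-2}+E\langle U_1,U_2\rangle^2\le 2 .
\]

\begin{lemma}\label{lem1}
{\rm(i)} If $p\|A\|^2/b_n\to\infty$ in probability, then $T/(N\|A\|^2)\to1$ in probability and the four tests are consistent.

{\rm(ii)} For every $K>0$ there is $c>0$, depending only on $K$, such that
\[
E\langle U_1,U_2\rangle^4\le Kp/n^4\quad\mbox{and}\quad np\,E\|A\|^2\le c\qquad\mbox{imply}\qquad P(T<0)\ge c .
\]
\end{lemma}

For large $p$, none of the four tests rejects when $T<0$. So none is consistent if the hypotheses of (ii) hold along a subsequence.

\vspace{10pt}
\noindent{\it Proof of Lemma~\ref{lem1}.}
Let $\widetilde U_j=U_j-A$, let $\mathcal C$ be the covariance operator of $U_1$ given $\bth$, and put $\tau^2=\tr\mathcal C^2$. Write $E_{\bth}$ for expectation given $\bth$. Then
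\[
T=N\|A\|^2+T_1+T_2,\qquad T_1=(p-1)\sum_j\langle A,\widetilde U_j\rangle,\qquad T_2=\sum_{i<j}\langle\widetilde U_i,\widetilde U_j\rangle ,
\]
where $T_1$ and $T_2$ are conditionally centered and
\begin{equation}\label{var}
E_{\bth}(T_1^2)\le p^3\tau\|A\|^2,\qquad E_{\bth}(T_2^2)=N\tau^2 .
\end{equation}

(i) Since $\tau^2\le E_{\bth}\langle U_1,U_2\rangle^2$, we have $\tau=O_p(b_n)=o_p(p\|A\|^2)$. By \eqref{var} and the conditional Chebyshev inequality, $T/(N\|A\|^2)\to1$ in probability. Hence $T/(pb_n)\to\infty$, and so $t_{np}^*\to\infty$, in probability. This settles the first two tests.

For $0\le\lambda\le\frac12$ and any weights in \eqref{EL}, the inequality of arithmetic and geometric means gives $\prod Nw_{ij}(1+\lambda z_{ij})\le1$. Take $\lambda=1/(2S)$ with $S^2=1+\sum z_{ij}^2$, and use $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$. On $\{T\ge0\}$ we obtain
\[
\ell_n\ge2\sum_{i<j}\log(1+\lambda z_{ij})\ge\frac{(n-1)T}S-\frac12 .
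\]
As $E(S^2)\le p^2n^2b_n^2$, we get $\ell_n\to\infty$ in probability. Finally, $T\ge0$ implies $\sum r_{ij}^4\ge N/(n-1)^2$, and hence $\bar\ell_n\ge\ell_n/9$.

(ii) We take $c\le1/16$. By Markov's inequality, with probability at least $\frac12$ the vector $\bth$ satisfies $E_{\bth}\langle U_1,U_2\rangle^4\le4Kp/n^4$ and $np\|A\|^2\le4c$. Fix such a $\bth$. The operator $\mathcal C$ acts on a space of dimension $n^2$, and $\tr\mathcal C=1-\frac1{n-1}-\|A\|^2\ge\frac14$. Therefore $\tau\ge1/(4n)$. It follows that
\[
E_{\bth}\langle\widetilde U_1,\widetilde U_2\rangle^4\le4^4E_{\bth}\langle U_1,U_2\rangle^4\le4^9Kp\tau^4,\qquad p\|A\|^2\le16c\tau .
\]
In a nonzero term of the expansion of $E_{\bth}(T_2^4)$, every index occurs at least twice. There are $O(p^3)$ terms with at most three distinct indices, and each is at most $E_{\bth}\langle\widetilde U_1,\widetilde U_2\rangle^4$. A nonzero term with four distinct indices equals $\tau^4$ or $\tr\mathcal C^4\le\tau^4$. Thus $Y=T_2/(\tau\sqrt N)$ has conditional mean zero, variance one and fourth moment at most some $K'=K'(K)$.

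By H\"older's inequality, $E_{\bth}(Y^-)=\frac12E_{\bth}|Y|\ge2\gamma$ with $\gamma=1/(4\sqrt{K'})$. The Paley--Zygmund inequality gives
\[
P(T_2\le-\gamma p\tau/2\,|\,\bth)\ge P(Y\le-\gamma\,|\,\bth)\ge\gamma^2 .
\]
On the other hand, $N\|A\|^2\le8cp\tau$ and $E_{\bth}(T_1^2)\le16cp^2\tau^2$. If $c$ is small in terms of $\gamma$, Chebyshev's inequality yields $P(T<0|\bth)\ge\gamma^2/2$. Hence $P(T<0)\ge\gamma^2/4\ge c$. \eop

\noindent{\it Proof of Theorem~\ref{thm4}.}
Suppose first that \eqref{M} holds and $a\ge2$. Given $\zeta_1,\zeta_2$, the pairs $(x_{k1},x_{k2})$ are i.i.d.\ with standardized uncorrelated coordinates and uniformly bounded moments. By Rosenthal's inequality, the numerator $\sum_k(x_{k1}-\bar x_1)(x_{k2}-\bar x_2)$ of $r_{12}$ has eighth moment $O(n^4)$, and each column satisfies $P(Q<n/2)=O(n^{-s})$ for all $s$. Consequently
\begin{equation}\label{r8}
E\langle U_1,U_2\rangle^4\le Kn^{-4}\quad\mbox{and}\quad b_n=O(1/n)\qquad(a\ge2),
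\end{equation}
where $K$ depends only on the bounds in \eqref{M}.

\emph{Sufficiency.} By Lemma~\ref{lem1}(i), together with \eqref{r8} if $a\ge2$ and $b_n^2\le2$ if $a=1$, it is enough to prove
\begin{equation}\label{lower}
1/(n^{2a-2}\|A\|^2)=O_p(1).
\end{equation}
Consider one column $x_1,\cdots,x_n$ with loading $\zeta$ and standardized vector $(u_1,\cdots,u_n)$, and write $F_k=F_{\theta_k,\zeta}$. Let $\psi_k$ be the function $\zeta\mapsto\int x^a\,d(F_{\theta_k,\zeta}-F_\zeta)$. The $\psi_k$ are i.i.d.\ centered elements of the $L^2$ space of the law of $\zeta$, whose inner product we denote by $[\cdot,\cdot]$. Their covariance operator $\Sigma$ is nonzero, because the order is $a$. Put $d_k=e_{2k-1}-e_{2k}$ for $k\le M=\lfloor n/2\rfloor$, and define $\varphi$ and $D=E(\varphi|\bth)$ by
\[
\begin{array}{lll}
\varphi=(u_1-u_2)(u_3-u_4),&\quad D=d_1'Ad_2,&\quad\mbox{if $a$ is odd},\\[2pt]
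\varphi=u_1^2-u_2^2,&\quad D=A_{11}-A_{22},&\quad\mbox{if $a$ is even}.
\end{array}
\]
Let $\theta_*=\theta_4$ if $a$ is odd, and let $\theta_*$ be a new independent copy of $\theta_1$ if $a$ is even. Define $F_*$ and $\psi_*$ accordingly, and set
\[
I_n=E_\zeta\int\varphi\ d(F_1-F_2)(x_1)\,dF_2(x_2)\,d(F_3-F_*)(x_3)\prod_{k\ge4}dF_k(x_k).
\]
The function $\varphi$ is antisymmetric in $(x_1,x_2)$, and for odd $a$ also in $(x_3,x_4)$. Thus $I_n=D$ for odd $a$. For even $a$ we have $I_n=D-D^*$, where $D^*$ is $D$ with $\theta_3$ replaced by $\theta_*$. We claim that
\begin{equation}\label{claim}
n^aI_n\to\kappa\,[\psi_1-\psi_2,\psi_3-\psi_*]\ \mbox{ in }L^2,\qquad\kappa=(-1)^{a-1}\binom{a-1}{\lfloor a/2\rfloor}\ne0 .
\end{equation}

Let $m$ and $V$ be the mean and the centered sum of squares of $x_5,\cdots,x_n$, and let $\Omega_n=\{|m|\le1,\ V\ge n/2\}$. By \eqref{M}, $V/n\to1$ in probability and $P(\Omega_n^c)=O(n^{-s})$ for all $s$. Since $\varphi$ is bounded, $\Omega_n^c$ makes a negligible contribution to \eqref{claim}. Put $y_k=x_k-m$ and $y_+=y_1+y_2+y_3+y_4$. Then $\varphi=q_0/(V+q)$, where $q=\sum_{k\le4}y_k^2-y_+^2/n\ge0$ and
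\[
q_0=(y_1-y_2)(y_3-y_4)\quad\mbox{or}\quad q_0=(y_1-y_2)(y_1+y_2-2y_+/n),
\]
according as $a$ is odd or even. On $\Omega_n$,
\[
\varphi=\sum_{s=0}^{a-1}\frac{q_0(-q)^s}{V^{s+1}}+O\Big(n^{-a-1}\Big(1+\sum_{k\le4}|x_k|^{2a+2}\Big)\Big).
\]
By Jensen's inequality and \eqref{M}, the remainder contributes $O(n^{-a-1})$ to $I_n$ in $L^2$.

The sum is a polynomial of degree at most $2a$ in $x_1,\cdots,x_4$. Both $F_1-F_2$ and $F_3-F_*$ annihilate polynomials of degree less than $a$, so only the monomial $x_1^ax_3^a$ survives. Its coefficient is $\kappa_nV^{-a}$, where $\kappa_n$ is nonrandom. As $n\to\infty$, $\kappa_n$ tends to the coefficient of $y_1^ay_3^a$ in $y_1y_3(y_1^2+y_3^2)^{a-1}$ for odd $a$, and in $-y_1^2(y_1^2+y_3^2)^{a-1}$ for even $a$. This limit is $\kappa$. Since $(n/V)^aI(\Omega_n)$ is bounded and tends to one in probability, \eqref{claim} follows by dominated convergence.

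Let $a$ be odd, and put $h_{kl}=\kappa[\psi_{2k-1}-\psi_{2k},\psi_{2l-1}-\psi_{2l}]$. By \eqref{claim} and exchangeability, $M^{-2}\sum_{k\ne l}(n^ad_k'Ad_l-h_{kl})^2\to0$ in mean. By the law of large numbers for $U$-statistics, $M^{-2}\sum_{k\ne l}h_{kl}^2\to4\kappa^2\tr\Sigma^2>0$. Since $\|A\|^2\ge\frac14\sum_{k\ne l}(d_k'Ad_l)^2$, we get \eqref{lower}.

Let $a$ be even. The variable $Y=n^aD-\kappa\sum_{l=3}^n[\psi_1-\psi_2,\psi_l]$ is symmetric in $\theta_3,\cdots,\theta_n$. By \eqref{claim}, resampling $\theta_3$ changes $Y$ by $o(1)$ in $L^2$. The Efron--Stein inequality gives $E\operatorname{Var}(Y|\theta_1,\theta_2)=o(n)$. Therefore
\[
n^{a-1/2}D=\frac{E(Y|\theta_1,\theta_2)}{\sqrt n}+\frac\kappa{\sqrt n}\sum_{l=3}^n[\psi_1-\psi_2,\psi_l]+o_p(1).
\]
Put $D_k=A_{2k-1,2k-1}-A_{2k,2k}$ and $v_k=[\psi_{2k-1}-\psi_{2k},\Sigma(\psi_{2k-1}-\psi_{2k})]$. Since $E(v_1)=2\tr\Sigma^2>0$, there is $v_0>0$ with $\beta=P(v_1\ge v_0)>0$. Given $\theta_1,\theta_2$, the first term above is a constant and the second is asymptotically $N(0,\kappa^2v_1)$. Hence, with $C$ independent of $\eps$,
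\[
\limsup_{n\to\infty}P\big(v_1\ge v_0,\ n^{a-1/2}|D_1|\le\eps\big)\le C\eps .
\]
The proportion of indices $k\le M$ with $v_k\ge v_0$ tends to $\beta$. By exchangeability and Markov's inequality, with probability at least $1-2C\eps/\beta-o(1)$ there are at least $\beta M/3$ indices with $|D_k|>\eps n^{1/2-a}$. Since $\|A\|^2\ge\frac12\sum_kD_k^2$ and $\eps$ is arbitrary, \eqref{lower} holds again.

\emph{Necessity.} The condition is automatic for $a=1$. Let $a\ge2$, and assume $p\le Bn^{2a-3}$ along a subsequence. Let $L_a$ be the Legendre polynomial of degree $a$, so that $|L_a|\le1$ on $[-1,1]$. Let $\theta$ and $\zeta$ be uniform random signs, and let $F_{\theta,\zeta}$ have density $\frac12(1+\eps\theta\zeta L_a(x))$ on $[-1,1]$, where $0<\eps\le1$. The marginals are uniform. After multiplication by $\sqrt3$, this is a bounded two-class model of order $a$, and \eqref{r8} holds with $K$ independent of $\eps$.

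Let $E_0$ denote expectation for i.i.d.\ uniform $x_1,\cdots,x_n$, and put $\widehat U(S)=E_0(U\prod_{k\in S}L_a(x_k))$. Expanding the product of the densities gives
\[
A=\sum_{|S|\ge2,\ |S|\text{ even}}\eps^{|S|}\,\widehat U(S)\prod_{k\in S}\theta_k .
\]
Put $Z=E_0(UL_a(x_1)L_a(x_2)|x_3,\cdots,x_n)$. By symmetry and Bessel's inequality,
\[
E\|A\|^2\le\eps^4\binom n2\sum_{S\supset\{1,2\}}\|\widehat U(S)\|^2\le\eps^4\binom n2E_0\|Z\|^2 .
\]
Now let $m$ and $V$ be the mean and the centered sum of squares of $x_3,\cdots,x_n$. We can write $\Pi x=\sqrt V\,v+w$, where $v$ is a unit vector depending only on $x_3,\cdots,x_n$, and $w=\Pi((x_1-m)e_1+(x_2-m)e_2)$ has norm at most $3$. Then $uu'$ is the value at $s=V^{-1/2}$ of
\[
\frac{(v+sw)(v+sw)'}{1+2s\,v'w+s^2w'w}.
\]
This function of $s$ is analytic on the complex disc $|s|\le1/10$, and its norm there is bounded by an absolute constant. Its $l$-th Taylor coefficient is a polynomial of degree at most $l$ in $(x_1,x_2)$, which is orthogonal to $L_a(x_1)L_a(x_2)$ if $l<2a$. By Cauchy's estimates, $\|Z\|\le CV^{-a}$ whenever $V\ge400$. Also $\|Z\|\le1$, and the probability that $V<n/4$ is exponentially small. We conclude that $E\|A\|^2\le C\eps^4n^{2-2a}$. Along the subsequence, $np\,E\|A\|^2\le CB\eps^4$, and Lemma~\ref{lem1}(ii) applies if $\eps$ is small. \eop

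\noindent{\it Proof of Theorem~\ref{thm5}.}
A distribution with an exponential moment is determined by its moments. Every dependent model in (i) therefore has finite order. Part (i) now follows from Theorem~\ref{thm4}, since the examples in its proof are bounded two-class models. Note that \eqref{lower} gives $p\|A\|^2\to\infty$ in probability when $\log p/\log n\to\infty$.

\emph{Sufficiency in {\rm(ii)} and {\rm(iii)}.} By Lemma~\ref{lem1}(i) it is enough to show that $p\|A\|^2\to\infty$ in probability. We may assume that all classes have positive probability. There are two classes, say $1$ and $2$, such that $F_{1,\zeta}\ne F_{2,\zeta}$ for $\zeta$ in a set $\mathcal Z$ of positive probability. With probability tending to one, each of them occurs at least twice in the sample. After reordering the rows, $\theta_1=\theta_3=1$ and $\theta_2=\theta_4=2$. Then
\begin{equation}\label{AJ}
2\|A\|\ge d_1'Ad_2=E_\zeta J(\zeta),\qquad J(\zeta)=E\Big(\frac{(x_1-x_2)(x_3-x_4)}{Q(x)}\,\Big|\,\bth,\zeta\Big).
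\end{equation}
From $\sum_k(x_k-\mu)^2=Q(x)+n(\bar x-\mu)^2$ we get
\[
\frac1{Q(x)}=\int_0^\infty\int_{-\infty}^\infty\sqrt{\frac{nt}\pi}\ \prod_{k=1}^ne^{-t(x_k-\mu)^2}\,d\mu\,dt .
\]
Fix $\zeta$. For each class $c$, let $\Lambda_c(t,\mu)=\int e^{-t(x-\mu)^2}dF_{c,\zeta}(x)$, and put
\[
w(t,\mu)=\iint(x-y)e^{-t(x-\mu)^2-t(y-\mu)^2}dF_{1,\zeta}(x)\,dF_{2,\zeta}(y)=\frac{\Lambda_2\,\partial_\mu\Lambda_1-\Lambda_1\,\partial_\mu\Lambda_2}{2t}.
\]
The ratio in \eqref{AJ} is bounded, so Fubini's theorem gives
\begin{equation}\label{J}
J(\zeta)=\int_0^\infty\int_{-\infty}^\infty\sqrt{\frac{nt}\pi}\ w(t,\mu)^2\prod_{k\ge5}\Lambda_{\theta_k}(t,\mu)\,d\mu\,dt\ \ge0 .
\end{equation}
In particular, different loadings cannot cancel in \eqref{AJ}.

Let $\zeta\in\mathcal Z$ and $\Psi(t)=\int_{-1}^1w(t,\mu)^2d\mu$. We claim that $\Psi(t)>0$ for all $t>0$. Otherwise $\Lambda_1/\Lambda_2$ is constant in $\mu$ on $[-1,1]$, and by analyticity on the whole line. The constant is one, since both functions have integral $\sqrt{\pi/t}$. Convolution with a Gaussian is injective, so $F_{1,\zeta}=F_{2,\zeta}$, a contradiction.

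For (iii), choose $\eps>0$ with $\log p\ge3\eps n$ for large $n$. There is $t_0(\zeta)>0$ such that all $\Lambda_c(t,\mu)\ge e^{-\eps}$ for $t\le t_0(\zeta)$ and $|\mu|\le1$. By \eqref{J}, $J(\zeta)\ge c(\zeta)e^{-\eps n}$, where $c(\zeta)>0$ does not depend on $n$ or on $\theta_5,\cdots,\theta_n$. By \eqref{AJ}, $\|A\|$ is at least a constant multiple of $e^{-\eps n}$, as required.

For (ii), Jensen's inequality gives $\Lambda_c(t,\mu)\ge e^{-Kt}$ for $|\mu|\le1$, with $K=K(\zeta)$. Moreover, $\Psi$ extends analytically to $\operatorname{Re}t>0$, where its modulus is at most $B=(\iint|x-y|\,dF_{1,\zeta}\,dF_{2,\zeta})^2$. For $0<s\le\frac13$, let $M_s=\max_{[s,2s]}\Psi/B\le 1$. Let $\omega(z)$ be the harmonic measure of the slit $[1,2]$ in the domain $\{\operatorname{Re}z>0\}\setminus[1,2]$. By the two-constants theorem \cite[Section 4.3]{Ransford}, an analytic function on the half-plane which is bounded by $1$, and by $M_s$ on the slit, is bounded by $M_s^{\omega(z)}$ at $z$. Applying this to $\Psi(sz)/B$ at $z=1/s$ gives
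\[
\Psi(1)/B\le M_s^{\omega(1/s)} .
\]
The function $\omega$ is positive and harmonic on $\operatorname{Re}z>2$, so Harnack's inequality gives $\omega(1/s)\ge s\,\omega(3)$. Hence $M_s\ge e^{-C/s}$.

By Cauchy's estimate, $|\Psi'(t)|\le B/s$ for $t\ge s$. Thus $\Psi\ge BM_s/2$ on a subinterval of $[s,3s]$ of length $sM_s/2$. Taking $s=n^{-1/2}$ in \eqref{J}, we obtain for all $n\ge9$
\[
J(\zeta)\ge\sqrt{ns/\pi}\ e^{-3Kns}\,\frac{BsM_s^2}4\ge e^{-C(\zeta)\sqrt n}.
\]
The constant $C(\zeta)$ is bounded on a subset of $\mathcal Z$ of positive probability. By \eqref{AJ}, $\|A\|\ge e^{-C\sqrt n}$, and so $p\|A\|^2\to\infty$ if $\log p/\sqrt n\to\infty$.

\emph{Necessity in {\rm(ii)} and {\rm(iii)}.} If $p<n^4$ infinitely often, the example with $a=4$ in the proof of Theorem~\ref{thm4} applies. So assume $p\ge n^4$ for large $n$. The first hypothesis of Lemma~\ref{lem1}(ii) then holds with $K=1$. It suffices to construct a dependent model with $np\sup_{\bth}\|A\|^2\to0$ along a subsequence.

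Let $f$ be a probability density of Schwartz class whose Fourier transform is supported in $[-1,1]$. For $\lambda>0$, put $h(x)=f(x)\cos((\lambda+1)x)$. The Fourier transform of $h$ is bounded by one and vanishes on $[-\lambda,\lambda]$. Let $G$ be a symmetric continuous distribution. Consider the model without loadings which has two equally likely classes with distributions
\[
F_\pm(dx)=\tfrac12\big(f(x)\pm h(x)\big)dx+\tfrac12G(dx),
\]
and let $F=(F_++F_-)/2$. This model is dependent.

Fix all coordinates of $x$ except $x_k$, and let $m$ and $V>0$ be their mean and centered sum of squares. Then $u(x)=v\cos\phi+e\sin\phi$, where $v$ and $e=\Pi e_k/\|\Pi e_k\|$ are orthonormal vectors not depending on $x_k$, and $\tan\phi=(x_k-m)/b$ with $b=\sqrt{nV/(n-1)}$. We have
\[
uu'=\tfrac12(vv'+ee')+\tfrac12(vv'-ee')\cos2\phi+\tfrac12(ve'+ev')\sin2\phi
\]
and
\[
\exp(2\mathrm i\phi)=\frac{b+\mathrm i(x_k-m)}{b-\mathrm i(x_k-m)}=-1+2b\int_0^\infty\exp\big(-bt+\mathrm it(x_k-m)\big)\,dt .
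\]
It follows that $\|\int U(x)h(x_k)\,dx_k\|\le\sqrt2\exp(-\lambda b)$. Since $\int U\,dF^{\otimes n}=0$, we can replace each $F_{\theta_k}$ by $F$ in turn to obtain
\[
\|A\|\le n\max E\exp(-\lambda\sqrt V).
\]
The maximum is over all choices of $n-1$ independent variables with distributions in $\{F,F_+,F_-\}$.

For $R>0$, put $\beta=\frac12G([R,\infty))$. By the symmetry of $G$, any two of these variables differ by at least $R$ with probability at least $\beta$. Form $\lfloor(n-1)/2\rfloor\ge n/4$ disjoint pairs. Then $V$ is at least half the sum of the squared differences within the pairs. Chernoff's bound gives $P(V<R^2n\beta/16)\le\exp(-n\beta/32)$. Hence, for every $\bth$,
\begin{equation}\label{upper}
\|A\|\le n\Big(\exp(-n\beta/32)+\exp\big(-\lambda R\sqrt{n\beta}/4\big)\Big).
\end{equation}

If the condition in (ii) fails, then $\log p=O(\sqrt n)$ along a subsequence. Take $G=N(0,1)$, $R=1$ and $\lambda$ sufficiently large. The model has finite moments of all orders, and \eqref{upper} gives $np\sup_{\bth}\|A\|^2\to0$ along the subsequence.

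If the condition in (iii) fails, then $\eps_n=\log(n^3p)/n\to0$ along a subsequence. Choose $G$ with tails so heavy that $G([n,\infty))\ge2\sqrt{\eps_n}$ for all large $n$ in the subsequence. With $\lambda=1$ and $R=n$, \eqref{upper} gives
\[
np\sup_{\bth}\|A\|^2\le4\exp\big(n\eps_n-n\sqrt{\eps_n}/16\big)\to0 .
\]
This completes the proof. \eop

\end{document}
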